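# Contiguity of noncolliding meanders and bridges, vicious walk with a wall, and eta products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare $N$ noncolliding paths whose ends are free at time $T$ with $N$ noncolliding paths that return to their starting points at time $2T$. For the noncolliding generalized meanders started from the origin, with indices $\nu>-1$ and $\kappa<2\nu+2$, the likelihood ratio on $[0,t]$, $t<T$, is determined exactly for every $N$. For fixed indices and $0<t<T$, its second moment converges as $N\to\infty$ to an explicit eta product. The two path laws are then mutually contiguous, and their total variation distance has a limit smaller than one. The distance tends to one if $t/T\to1$. In particular, no observation stopped at a fixed fraction of the duration predicts the transition from class $C$ to class $C$I with vanishing error. The same limits are proved for the lattice vicious walk with a wall, started from the packed configuration, when the numbers of walkers and of steps tend to infinity at arbitrary relative speed.

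## I. INTRODUCTION

A condition imposed on the future of vicious walkers [1] acts on their whole past. Katori, Tanemura, Nagao and Komatsuda [2] studied walkers that avoid a wall and each other up to a time $T$ and may end anywhere. They identified the continuum limit with the noncolliding Brownian meanders, the member $(\nu,\kappa)=(1/2,1)$ of a family built from Bessel processes of dimension $2\nu+2$. As $t$ goes from $0$ to $T$, the positions pass from the eigenvalue statistics of class $C$ to those of class $C$I. For integer $\nu$ and $\kappa=\nu+1$ they pass from the chiral GUE to the chiral GOE.

The moment formulas of [2] depend on time through

$$
c^2=\frac{t(2T-t)}{T},\qquad \gamma=\frac{t}{2T-t}.
$$

Both quantities are also natural for another system, the noncolliding bridges of duration $2T$. In the Brownian case the bridges stay in class $C$ throughout. This leads to two problems.

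1. An observer records all $N$ trajectories on $[0,t]$. Can the observer decide, for large $N$, whether they are meanders or bridges?
2. How much information about this alternative do the trajectories contain?

For the matrices of [2] the decision is easy. Relative to the bridge, the variances of the real and imaginary parts are multiplied by $1+\gamma$ and $1-\gamma$, and there are of order $N^2$ independent entries. We show that the particles retain only a bounded amount of this information.

Let $P$ and $Q$ be the laws on $[0,t]$ of the meanders and of the bridges, both started from the origin. Put

$$
R_N=\frac{dP}{dQ},\qquad Z_N=E_Q[R_N^2],\qquad q=\gamma^2,\qquad \delta=\nu+1-\kappa,
$$

and $(a;q)_\infty=\prod_{n\ge0}(1-aq^n)$. For fixed $\nu>-1$, $\kappa<2\nu+2$ and $0<t<T$ we prove

$$
\lim_{N\to\infty}Z_N=(q;q)_\infty^{-\delta^2}\,(q^2;q^2)_\infty^{\delta-1}.\tag{1}
$$

We also identify the limit law of $R_N$. It follows that $P$ and $Q$ are *mutually contiguous*: a sequence of events has probability tending to zero under one law if and only if it does under the other.

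The closest earlier results are the Pfaffian correlation functions of Forrester, Nagao and Honner [3], Nagao [4], and Katori and Tanemura [5], whose scaling limits describe the last moments before $T$. For lozenge tilings, the agreement between the limit shapes of a domain with a free side and of its double is treated in [6,7]. Counting fluctuations in the orthogonal–unitary crossover are studied in [8]. These works concern particular statistics, whereas contiguity concerns all events.

Distances between full eigenvalue laws have been considered for spiked matrices [9] and for the relaxation of Dyson's model [10]. Chen and Li [11] couple noisy spectra with the GOE spectrum and point out that the global modes are what survives the noise. We know of no earlier comparison of the full laws of meanders and bridges.

In Section II we encode a likelihood ratio as a symmetric function and give a criterion for its convergence. In Section III we compute this function for the generalized meanders and prove (1), allowing also $\nu$ to grow with $N$ at fixed $\delta$. In Section IV we prove the same limit, with $\delta=1/2$, for the lattice walk from the packed configuration. Section V contains concluding remarks.

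## II. LIKELIHOOD RATIOS AND SCHUR FUNCTIONS

### A. Expansion in determinants

Let $w$ be a measure on the line such that the polynomials are dense in $L^2(w)$. Denote by $\pi_n$ its orthonormal polynomials, with positive leading coefficients, and by $J$ its Jacobi matrix. Put $\Delta(\mathbf y)=\prod_{i<j}(y_i-y_j)$, and let $Q_N$ be the probability measure on $y_1>\dots>y_N$ proportional to $\Delta(\mathbf y)^2\prod_j w(dy_j)$. The functions

$$
\Phi_\lambda(\mathbf y)=\frac{\det[\pi_{\lambda_i+N-i}(y_j)]}{\det[\pi_{N-i}(y_j)]}
$$

form an orthonormal basis of $L^2(Q_N)$. Here $\lambda$ runs over the partitions with at most $N$ rows, subject to $\lambda_1\le L-N$ if $w$ consists of $L$ atoms.

For a probability density $R_N\in L^2(Q_N)$ write $R_N=\sum u_\lambda\Phi_\lambda$, and put $u_\lambda=0$ for all other partitions. Then $Z_N=\sum u_\lambda^2$ is the squared norm of the symmetric function $\sum u_\lambda s_\lambda$, in the inner product for which the Schur functions $s_\lambda$ are orthonormal [12].

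Let $p_k$ be the power sums. For $0<\gamma<1$, $0\le\rho\le1$ and real $\delta$, the limiting symmetric function will be

$$
\Omega=\prod_i(1+\gamma\rho z_i)^{\delta}\prod_{i\le j}\frac1{1-\gamma^2z_iz_j}
=\exp\sum_{k\ge1}\left(\frac{q^kp_k^2}{2k}+\frac{\theta_kp_k}{\sqrt k}\right),\tag{2}
$$

where

$$
\theta_k=\frac{\gamma^k}{\sqrt k}\left(\frac{1+(-1)^k}{2}-\delta(-\rho)^k\right).
$$

We use Littlewood's identities and the skew Cauchy identity [12]:

$$
\sum_\mu s_{2\mu}=\prod_{i\le j}\frac{1}{1-z_iz_j},\qquad
\sum_\eta s_\eta=\prod_i(1+z_i)\sum_\mu s_{2\mu},
$$

$$
s_\eta\prod_i(1+z_i)^\delta=\sum_\lambda S^\delta_{\lambda/\eta}\,s_\lambda,\qquad
S^\delta_{\lambda/\eta}=\det\left[\binom{\delta}{\lambda_i-\eta_j-i+j}\right].
$$

They show that the coefficient of $s_\lambda$ in $\Omega$ is

$$
\Omega_\lambda=\gamma^{|\lambda|}\sum_{\mu:\,2\mu\subset\lambda}\rho^{|\lambda|-2|\mu|}S^\delta_{\lambda/2\mu}.\tag{3}
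$$

### B. Gaussian limit

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables, and let $\mathrm{He}_n$ be the monic Hermite polynomials. The map

$$
\prod_k(p_k/\sqrt k)^{n_k}\longmapsto\prod_k \mathrm{He}_{n_k}(\xi_k)
$$

is the Wiener–Itô isometry [13]. It turns the operator $(p_k+p_k^\perp)/\sqrt k$, where $p_k^\perp=k\,\partial/\partial p_k$, into multiplication by $\xi_k$. It sends $e^{ap_k/\sqrt k}$ to $e^{a\xi_k-a^2/2}$.

Average over a Gaussian $a$ with mean $\theta_k$ and variance $q^k$. We find that the $k$th factor of (2) is sent to $r_k(\xi_k)$, where $r_k$ is the density of the normal law $\mathcal N(\theta_k,1+q^k)$ relative to $\mathcal N(0,1)$. A Gaussian integration gives

$$
E[r_k^2]=(1-q^{2k})^{-1/2}\exp\frac{\theta_k^2}{1-q^k}.
$$

Hence $\Omega$ has finite norm and is sent to $R_\infty=\prod_kr_k(\xi_k)$. This product is almost surely positive, since $\sum_k E|\log r_k|<\infty$. Using $-\log(a;q)_\infty=\sum_k a^k/(k(1-q^k))$ we obtain

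$$
Z_\infty:=E[R_\infty^2]=\frac{(\rho^2q^2;q^2)_\infty^{\delta}}{(q^2;q^2)_\infty\,(\rho^2q;q)_\infty^{\delta^2}}.\tag{4}
$$

Write $h_1>\dots>h_r$ for the hook lengths of the diagonal cells of $\lambda$. Let $w$ and $R_N$ depend on $N$, and suppose the following as $N\to\infty$.

* **(a)** After an increasing affine change of $y$, depending on $N$, we have $J_{N+i,N+j}\to\mathbf 1_{\{|i-j|=1\}}$ for all fixed integers $i,j$.
* **(b)** $u_\lambda\to\Omega_\lambda$ for each $\lambda$.
* **(c)** $|u_\lambda|\le\prod_{i=1}^rCh_i^{-2}$ for all $\lambda$ and all large $N$, with a constant $C$.

A partition is determined by the set of pairs $(\alpha_i,\beta_i)$ of arm and leg lengths of its diagonal cells, and $h_i=\alpha_i+\beta_i+1$. The squares of the bounds in (c) therefore have sum at most

$$
\exp\Big(C^2\sum_{\alpha,\beta\ge0}(\alpha+\beta+1)^{-4}\Big)<\infty .
$$

By dominated convergence $\sum u_\lambda s_\lambda\to\Omega$ in norm, and so $Z_N\to Z_\infty$.

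To find the law of $R_N$ we use the recurrence-matrix method of Breuer and Duits [14]. Define polynomials $\mathcal T_k$ by $\mathcal T_k(z+z^{-1})=z^k+z^{-k}$. In the variable of (a), let $X_k$ be $\sum_j\mathcal T_k(y_j)$ minus its mean under $Q_N$.

Multiplying $\det[\pi_{n_i}(y_j)]$ by $\sum_j\mathcal T_k(y_j)$ applies the band matrix $\mathcal T_k(J)$ to one row at a time. For fixed $\lambda$, a move from an occupied index to an empty one involves only indices $N+O(1)$. The same is true of the diagonal term once the mean has been subtracted. By (a), the entries of $\mathcal T_k(J)$ at such indices tend to $\mathbf 1_{\{|n-n'|=k\}}$.

Thus $X_k\Phi_\lambda$ is a combination of boundedly many $\Phi_\eta$. By the Murnaghan–Nakayama rule, its coefficients tend to those of $(p_k+p_k^\perp)s_\lambda$. Iterating, we get for every polynomial $G$ in finitely many variables, with $\mathbf X=(X_k/\sqrt k)_k$,

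$$
E_{Q_N}G(\mathbf X)\to EG(\boldsymbol\xi),\qquad
\|R_N-G(\mathbf X)\|_{L^2(Q_N)}\to\|R_\infty-G(\boldsymbol\xi)\|_{L^2}.\tag{5}
$$

The first limit gives $G(\mathbf X)\to G(\boldsymbol\xi)$ in law, by the method of moments applied to $\mathbf X$. The second limit can be made arbitrarily small by the choice of $G$. Therefore $R_N\to R_\infty$ in law under $Q_N$.

Put $P_N=R_NQ_N$. For any event $A$ and any $\varepsilon>0$,

$$
P_N(A)^2\le Z_NQ_N(A),\qquad Q_N(A)\le Q_N(R_N\le\varepsilon)+P_N(A)/\varepsilon .
$$

Since $R_\infty>0$, these inequalities give mutual contiguity. Boundedness in $L^2$ gives uniform integrability, and we arrive at the following criterion.

> *Under* (a)–(c), *$Z_N\to Z_\infty$, the ratio $R_N$ converges in law under $Q_N$ to $R_\infty$, the laws $P_N$ and $Q_N$ are mutually contiguous, and*
> $$d_{\rm TV}(P_N,Q_N)\to D_\infty:=\tfrac12E|R_\infty-1|\in(0,1).\tag{6}$$

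We shall also need

$$
1-D_\infty\le E\sqrt{R_\infty}\le\prod_{k\ge1}\left(\frac{2\sqrt{1+q^k}}{2+q^k}\right)^{1/2}\longrightarrow0\qquad(\gamma\to1).\tag{7}
$$

### C. An estimate of minors

Condition (c) will come from a bound in terms of $H(\lambda)=\prod_{i=1}^r(h_i+1)$. Let $U=(U_{ni})_{n,i\ge0}$ be a lower triangular matrix with unit diagonal such that

$$
|U_{ni}|,\ |(U^{-1})_{ni}|\le(n-i+1)^K\qquad(i\le n).\tag{8}
$$

Put $U_{\lambda/\eta}=\det_{1\le i,j\le N}[U_{\lambda_i+N-i,\,\eta_j+N-j}]$. By triangularity it vanishes unless $\eta\subset\lambda$.

The row indices of this minor are obtained from $\{0,\dots,N-1\}$ by removing $\mathcal H=\{N-1-\beta_i\}$ and adding $\mathcal P=\{N+\alpha_i\}$. Define $\mathcal H'$ and $\mathcal P'$ in the same way from $\eta$. Splitting the indices at $N$, write

$$
U=\begin{pmatrix}A&0\\B&D\end{pmatrix}.
$$

Restore the columns $\mathcal H'$ to the minor and add the corresponding unit rows. This changes at most its sign. Then multiply the first $N$ columns on the right by $A^{-1}$, which has determinant one, and expand along the unit rows that result. We get

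$$
U_{\lambda/\eta}=\pm\det\begin{pmatrix}(BA^{-1})_{\mathcal P\mathcal H}&D_{\mathcal P\mathcal P'}\\ (A^{-1})_{\mathcal H'\mathcal H}&0\end{pmatrix}.
$$

Divide row $N+\alpha_i$ by $(\alpha_i+2)^{2K+1}$ and column $N-1-\beta_i$ by $(\beta_i+2)^{2K+1}$. By (8), all entries now have modulus at most one. The order of the matrix is at most $2r$, and $(2r)!\le(2^rr!)^2\le H(\lambda)^2$. There are at most $H(\lambda)^2$ partitions $\eta\subset\lambda$, as one sees by counting their arms and legs. Hence

$$
\sum_\eta|U_{\lambda/\eta}|\le H(\lambda)^{4K+6}.\tag{9}
$$

The contents $j-i$ of the cells $(i,j)$ of one diagonal hook are distinct. So if $d(\cdot)$ assigns distinct positive integers to distinct contents, then

$$
\sum_{(i,j)\in\lambda}\frac1{d(j-i)}\le2\log H(\lambda).\tag{10}
$$

## III. NONCOLLIDING MEANDERS AND BESSEL BRIDGES

### A. Definitions and time dependence

For $\nu>-1$ the Bessel transition density is

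$$
p^{(\nu)}(t,x'|x)=\frac{x'^{\,\nu+1}}{t\,x^{\nu}}e^{-(x^2+x'^2)/2t}I_\nu(xx'/t).
$$

Consider a process on $x_1>\dots>x_N>0$ whose joint density at times $0<t_1<\dots<t_n=T$ is proportional to

$$
\mathcal E_{t_1}(\mathbf x^1)\prod_{a=2}^{n}\det\left[p^{(\nu)}(t_a-t_{a-1},x^a_j|x^{a-1}_i)\right]W(\mathbf x^n),
$$

where $\mathcal E_t(\mathbf x)=\Delta(x_1^2,\dots,x_N^2)\prod_jx_j^{2\nu+1}e^{-x_j^2/2t}$. Two terminal weights $W$ concern us.

* The weight $\prod_jx_j^{-\kappa}$ gives the law $P$ of the noncolliding generalized meanders from the origin [2,5]. We allow every $\kappa<2\nu+2$.
* The weight $\Delta(x_1^2,\dots,x_N^2)\prod_je^{-x_j^2/2T}$ gives the law $Q$ of the first half of the noncolliding Bessel bridges of duration $2T$ from the origin to the origin.

The two processes have the same conditional law given $\mathbf x(T)$. By the Markov property, their likelihood ratio on $[0,t]$ is a function of $\mathbf x(t)$ alone. The conclusions of Section II for the time-$t$ marginals therefore hold for the path laws on $[0,t]$.

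Fix $0<t<T$, and put $y_j=x_j(t)^2/c^2$ and $y'_j=x_j(T)^2/T$. Take $w(dy)=y^\nu e^{-y}dy$, so that

$$
\pi_n=(-1)^n\sqrt{n!/\Gamma(n+\nu+1)}\,L_n^{(\nu)}.
$$

The Hille–Hardy formula reads

$$
K_\gamma(y,y'):=\sum_n\gamma^n\pi_n(y)\pi_n(y')
=\frac{e^{-\gamma(y+y')/(1-\gamma)}}{(1-\gamma)(\gamma yy')^{\nu/2}}\,I_\nu\!\left(\frac{2\sqrt{\gamma yy'}}{1-\gamma}\right).
$$

Substitution shows that the law of $(\mathbf y,\mathbf y')$ under $Q$ is proportional to

$$
\Delta(\mathbf y)\det[K_\gamma(y_i,y'_j)]\,\Delta(\mathbf y')\prod_jw(dy_j)\,w(dy_j').
$$

By the Cauchy–Binet formula, its density relative to $Q_N\otimes Q_N$ is

$$
k(\mathbf y,\mathbf y')=\sum_\lambda\gamma^{|\lambda|}\Phi_\lambda(\mathbf y)\Phi_\lambda(\mathbf y').
$$

Under $P$ the density of $\mathbf y'$ is proportional to $\Delta(\mathbf y')\prod_jV(y'_j)$, where

$$
V(y)=y^{(m-1)/2}e^{-y/2},\qquad m=2\nu+1-\kappa=\nu+\delta>-1 .
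$$

The ratio $R_N(\mathbf y)$ is the average of $k(\mathbf y,\mathbf y')$ over this law.

The squared $L^2(Q_N)$ norm of $k(\cdot,\mathbf y')$ is a constant times $\det[K_q(y_i',y_j')]/\Delta(\mathbf y')^2$. The inequalities of Minkowski and Hadamard therefore bound $\|R_N\|$ by a constant times $(\int K_q(y,y)^{1/2}V(y)\,dy)^N$. This is finite, because $K_q(y,y)\le C(1+y)e^{2\gamma y/(1+\gamma)}$ and $\gamma<1$.

We conclude that $R_N\in L^2(Q_N)$ and $u_\lambda=\gamma^{|\lambda|}v_\lambda$, where

$$
v_\lambda=\frac{\int\det[\pi_{\lambda_i+N-i}(y_j)]\prod_jV(y_j)\,d\mathbf y}{\int\det[\pi_{N-i}(y_j)]\prod_jV(y_j)\,d\mathbf y}\tag{11}
$$

and the integrals run over $y_1>\dots>y_N>0$.

### B. Integration over the free ends

Put

$$
\mathcal A(f,g)=\iint\mathrm{sgn}(y'-y)f(y)g(y')\,dy\,dy',\qquad \mathcal I(f)=\int f(y)\,dy .
$$

By de Bruijn's formula [15], the integral of $\det[f_i(y_j)]$ over $y_1<\dots<y_N$ is $\mathrm{Pf}[\mathcal A(f_i,f_j)]$. For odd $N$ the matrix is bordered by the column $\mathcal I(f_i)$.

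We first treat the Laguerre polynomials with parameter $m$, using the derivative identity that underlies the classical skew-orthogonal polynomials [16]. Define $g_0=g_1=1$ and $g_{n+1}=g_{n-1}(n+m)/(n+1)$. Put $\varphi_n=VL_n^{(m)}/g_n$ and $\varphi_{-1}=0$. The Laguerre recurrences give

$$
(y\varphi_n)'=\frac{(n+1)g_{n+1}}{2g_n}(\varphi_{n+1}-\varphi_{n-1}).
$$

The function $y\varphi_n$ vanishes at $0$ and at $\infty$, so $\mathcal A((y\varphi_n)',\varphi_{n'})=2\int y\varphi_n\varphi_{n'}\,dy$. Orthogonality and the identity $(n+1)!\,g_ng_{n+1}=\Gamma(n+m+1)/\Gamma(m+1)$ yield

$$
\mathcal A(\varphi_{n+1}-\varphi_{n-1},\varphi_{n'})=4\Gamma(m+1)\mathbf 1_{\{n=n'\}},\qquad
\mathcal I(\varphi_{n+1})=\mathcal I(\varphi_{n-1}).
$$

By telescoping and antisymmetry, for $n<n'$,

$$
\mathcal A(\varphi_n,\varphi_{n'})=-4\Gamma(m+1)\mathbf 1_{\{n\text{ even},\ n'\text{ odd}\}},\qquad
\mathcal I(\varphi_n)=\mathcal I(\varphi_0)\mathbf 1_{\{n\text{ even}\}}.
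$$

Consider the Pfaffian for indices $n_1<\dots<n_N$. If $n_1$ is odd, its first row vanishes. If two neighbouring indices have the same parity, two rows coincide. In the remaining case the matrix is the same as for the indices $0,\dots,N-1$.

Thus the ratio (11), with $L_n^{(m)}$ in place of $\pi_n$, vanishes unless $\lambda=2\mu$. In that case it equals

$$
f_\mu=\prod_{i=1}^N\frac{g_{2\mu_i+N-i}}{g_{N-i}}=\prod_{(i,j)\in\mu}\frac{N+m+2j-i-1}{N+2j-i}.
$$

We now change the Laguerre parameter, a step that corresponds to the fractional derivatives of [5]. The generating function of the Laguerre polynomials gives

$$
(-1)^nL_n^{(\nu)}=\sum_{i\le n}\binom{\delta}{n-i}(-1)^iL_i^{(m)}.
$$

Insert this in (11), apply the Cauchy–Binet formula, and restore the normalization of $\pi_n$. This proves the following exact formula.

> *For $N\ge1$, $\nu>-1$, $\kappa<2\nu+2$ and $0<t<T$,*
> $$R_N=\sum_\lambda\gamma^{|\lambda|}v_\lambda\Phi_\lambda,\qquad Z_N=\sum_\lambda q^{|\lambda|}v_\lambda^2,$$
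> *where $\lambda$ has at most $N$ rows and*
> $$v_\lambda=b_\lambda^{1/2}\sum_{\mu:\,2\mu\subset\lambda}S^\delta_{\lambda/2\mu}f_\mu,\qquad b_\lambda=\prod_{(i,j)\in\lambda}\frac{N+j-i}{N+\nu+j-i}.\tag{12}$$

As a check, take $(\nu,\kappa)=(1/2,1)$. The sums in (12) for $\lambda=(1),(2),(1,1)$ are $1/2$, $7/8$ and $3/8$. Expanding $\sum_jy_j^2$ in the $\Phi_\lambda$ then gives

$$
E_P\sum_jx_j(t)^4=\frac{c^4}{4}\left\{8N^3+(6+8\gamma+2\gamma^2)N^2+(1+2\gamma+5\gamma^2)N\right\},
$$

which is the value obtained in [2] from Möbius graphs.

### C. Bounds valid for every $N$

On the chiral line $\kappa=\nu+1$ we have $\delta=0$, and only $\lambda=2\mu$ contributes:

$$
Z_N=\sum_{\mu}q^{2|\mu|}\prod_{(i,j)\in\mu}\frac{N+2j-i-1}{N+2j-i}\cdot\frac{N+\nu+2j-i-1}{N+\nu+2j-i}.
$$

Here $\mu$ has at most $N$ rows. Each factor increases to one with $N$. Hence $Z_N$ increases to $1/(q^2;q^2)_\infty$ for every $\nu>-1$.

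On the line $\kappa=2\nu$ we have $m=1$ and $f_\mu=1$. If $\nu\ge0$, then $b_\lambda$ is nondecreasing in $N$ with limit one. By (3) and (4), $Z_N$ increases to the right side of (1). This covers the Brownian walkers with a wall, for which

$$
Z_N\le(q;q)_\infty^{-1/4}(q^2;q^2)_\infty^{-1/2}\qquad\text{for all }N.
$$

Since $d_{\rm TV}(P,Q)\le\frac12\sqrt{Z_N-1}$, their distance on $[0,T/2]$ is less than $0.101$. Whatever $N$ is, the Brownian meanders and bridges can thus be coupled so that all trajectories coincide on $[0,T/2]$ with probability above $0.899$.

For $\nu=\kappa=0$ the particles are the noncolliding radii of planar Brownian motions. Littlewood's identity gives $v_\lambda=1$, and so

$$
Z_N=\prod_{k=1}^N\frac1{1-q^k}.\tag{13}
$$

### D. Infinite particle limit

Fix $\delta$ and $\nu_0>-1$. Let $\nu=\nu_N\ge\nu_0$ and $\kappa=\nu+1-\delta<2\nu+2$, and suppose that $N/(N+\nu)\to\rho^2$. Let $t/T\to\tau\in(0,1)$. We verify (a)–(c) with the limiting value $\gamma=\tau/(2-\tau)$.

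Condition (a) follows from $J_{nn}=2n+\nu+1$ and $J_{n-1,n}=\sqrt{n(n+\nu)}$.

In (12), the coefficient of $S^\delta_{\lambda/2\mu}$ is the positive square root of $(b_\lambda/b_{2\mu})\,b_{2\mu}f_\mu^2$, where

$$
b_{2\mu}f_\mu^2=\prod_{(i,j)\in\mu}\frac{d}{d+1}\cdot\frac{(d+\nu+\delta)^2}{(d+\nu)(d+\nu+1)},\qquad d=N+(2j-1)-i .
$$

For fixed $\lambda$ this product tends to one, and $b_\lambda/b_{2\mu}\to\rho^{2(|\lambda|-2|\mu|)}$. Comparison with (3) gives (b).

The same expressions bound the coefficient by $\prod_{(i,j)\in\lambda}(1+C/(N+j-i))$, where $C$ depends only on $\nu_0$ and $\delta$. By (10) this is at most $H(\lambda)^{2C}$. The matrix $U_{ni}=\binom{\delta}{n-i}$ has inverse $\binom{-\delta}{n-i}$, so it satisfies (8), and its minors are the $S^\delta_{\lambda/\eta}$. Hence (9) gives $|v_\lambda|\le H(\lambda)^{K'}$ with a constant $K'$. Since $\gamma^{|\lambda|}=\prod_i\gamma^{h_i}$, condition (c) follows.

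The distance between the path laws on $[0,t]$ is nondecreasing in $t$, so (7) settles the case $t/T\to1$. We have proved the following.

> *Let $N\to\infty$ with $\delta$ fixed, $\nu\ge\nu_0>-1$, $\kappa<2\nu+2$ and $N/(N+\nu)\to\rho^2$. If $t/T\to\tau\in(0,1)$, the laws of the meanders and of the bridges on $[0,t]$ are mutually contiguous. Moreover $R_N\to R_\infty$ in law under $Q$, $Z_N\to Z_\infty$ and $d_{\rm TV}(P,Q)\to D_\infty<1$, with $\gamma=\tau/(2-\tau)$. If $t/T\to1$, then $d_{\rm TV}(P,Q)\to1$.*

For fixed $\nu$ we have $\rho=1$, and (4) becomes (1).

## IV. VICIOUS WALK WITH A WALL

### A. Determinantal formula and time dependence

In this section $t<T$ are integers. The walkers start from $1,3,\dots,2N-1$, make steps $\pm1$, remain positive and never meet. This is the lattice model of [2] with the packed initial configuration, shifted by one site. Let $P$ be the uniform law on such families of $T$ steps. Let $Q$ be the uniform law on the families of $2T$ steps that return to their starting sites. On the first $t$ steps, the likelihood ratio again depends only on the configuration at time $t$.

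Put $M_t=t+2N-1$ and $[M]_i=M(M-1)\cdots(M-i+1)$. Let $w_M(l)=\binom{M}{(M+l)/2}$ for $l\equiv M\pmod2$. For $0\le i\le M$ define $g_{M,i}$ by

$$
\sum_lg_{M,i}(l)z^l=(z+z^{-1})^{M-i}(z-z^{-1})^i .
$$

Applying $z\,d/dz$ gives $l\,g_{M,i}=(M-i)g_{M,i+1}+i\,g_{M,i-1}$. Thus $g_{M,i}$ is $w_M$ times a polynomial of degree and parity $i$, with leading coefficient $1/[M]_i$.

On odd functions, $\mathcal Df(l)=f(l-1)+f(l+1)$ is the symmetric transfer matrix of one walker killed at $0$, and $\mathcal Dg_{M,i}=g_{M+1,i}$. By the determinantal formula [17], one step of $N$ walkers sends $\det[f_i(l_j)]$ to $\det[\mathcal Df_i(l_j)]$. The initial state is proportional to $\det[g_{2N-1,2i-1}(l_j)]$.

Consequently, the number of families ending at $\mathbf l$ at time $t$ is proportional to $\Delta(\mathbf y)\prod_jl_jw_{M_t}(l_j)$, where $y_j=l_j^2$. Under $Q$ the time-$t$ marginal is therefore the ensemble $Q_N$ with weight

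$$
l^2w_{M_t}(l)\,w_{M_{2T-t}}(l),\qquad l>0 .
$$

Denote its orthonormal polynomials by $\pi_n^t$ and their leading coefficients by $k_n^t$, and put $\phi_n^t=l\,w_{M_t}\pi_n^t(l^2)$.

The weight $w_Mw_{M'}$ on the full lattice is a symmetric Hahn weight. Its recurrence coefficients $A_i$ are given by [18]

$$
A_i^2=\frac{i(M-i+1)(M'-i+1)(M+M'-i+2)}{(M+M'-2i+3)(M+M'-2i+1)} .
$$

With $M=M_t$ and $M'=M_{2T-t}$ we have $J_{nn}=A_{2n+1}^2+A_{2n+2}^2$ and $J_{n,n+1}=A_{2n+2}A_{2n+3}$. If $N,t\to\infty$, then $A_{2N+i}/A_{2N}\to1$ for fixed $i$, and (a) holds.

Now consider $\sum_{l>0}(\mathcal D^{T-t}\phi_n^t)\,\phi_{n'}^T$. Letting $\mathcal D^{T-t}$ act on the first factor shows that it vanishes for $n'>n$. Letting it act on the second shows that it vanishes for $n'<n$. For $n'=n$ the two computations give the value

$$
\sigma_n=\frac{k_n^t\,[M_t]_{2n+1}}{k_n^T\,[M_T]_{2n+1}}=\frac{k_n^T\,[M_T]_{2n+1}}{k_n^t\,[M_{2T-t}]_{2n+1}} .
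$$

Hence $\mathcal D^{T-t}\phi_n^t=\sigma_n\phi_n^T$, with $\sigma_n>0$ and $\sigma_n^2=[M_t]_{2n+1}/[M_{2T-t}]_{2n+1}$. Propagating the determinant in $u_\lambda=E_P\Phi_\lambda$ to time $T$, we obtain

$$
u_\lambda=v_\lambda\prod_{(i,j)\in\lambda}\gamma_{j-i},\qquad
\gamma_p^2=\frac{(t-2p)(t-1-2p)}{(2T-t-2p)(2T-t-1-2p)},\tag{14}
$$

where

$$
v_\lambda=\frac{\sum_{\mathbf l}\det[\phi^T_{\lambda_i+N-i}(l_j)]}{\sum_{\mathbf l}\det[\phi^T_{N-i}(l_j)]}\tag{15}
$$

and the sums run over $l_1>\dots>l_N>0$.

### B. Summation over the free ends

From now on $M=M_T$, and $L=\lceil M/2\rceil$ is the number of positive sites at time $T$. Let $\chi_n(l^2)$, $n<L$, be the orthonormal polynomials for the auxiliary weight $l\,w_M^2$ on $l>0$, with positive leading coefficients. Put $\psi_n=l\,w_M\chi_n(l^2)$. Define $\mathcal A$ and $\mathcal I$ as before, with sums over $l>0$ in place of integrals.

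For an odd function $f$ put $F(l)=f(l)+2\sum_{l'>l}f(l')$. Then

$$
\mathcal A(f,g)=\mathcal I(f)\mathcal I(g)-\sum_{l>0}F(l)g(l).
$$

Since $F(l-1)-F(l+1)=f(l-1)+f(l+1)$, the map $f\mapsto F$ sends $g_{M,i}$ to $g_{M,i-1}$. It therefore sends $\psi_n$ to $w_M$ times a polynomial in $l^2$ of the form $(M-2n)\chi_n+\text{lower terms}$. Orthogonality and $\mathcal A(\psi_n,\psi_n)=0$ now give

$$
\mathcal A(\psi_n,\psi_{n'})=\mathcal I(\psi_n)\mathcal I(\psi_{n'})\quad(n<n'),\qquad \mathcal I(\psi_n)^2=M-2n .
$$

The sign of $\mathcal I(\psi_n)$ is positive. Indeed, it is the inner product of $\chi_n$ with the function

$$
\frac1{w_M}\propto\prod_{i\ge1}\left(1-\frac{y}{(M+2i)^2}\right)^{-1},\qquad y=l^2,
$$

all of whose derivatives are positive on $[0,M^2]$. Subtracting its interpolation polynomial at the zeros of $\chi_n$ does not change the inner product, and leaves $\chi_n$ times a positive function.

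The Pfaffian with all entries above the diagonal equal to one is one. So de Bruijn's formula evaluates the sum of $\det[\psi_{n_i}(l_j)]$ as $\prod_i\mathcal I(\psi_{n_i})$, for either parity of $N$. The ratio (15), with $\psi$ in place of $\phi^T$ and $\eta$ in place of $\lambda$, is thus

$$
B_\eta=\prod_{i=1}^N\left(\frac{T-1+2i-2\eta_i}{T-1+2i}\right)^{1/2}.
$$

It lies in $(0,1]$, and for fixed $\eta$ it tends to one as $T\to\infty$.

### C. Connection coefficients

It remains to expand $\phi_n^T$ in the $\psi_i$. Both families come from Racah polynomials.

Put $x=l/2$ and $b=-M/2$. Take $d=1/2$ for odd $M$ and $d=1$ for even $M$, and write $s(a)=a+d-M$. For $n<L$, let $P_n^a(x^2)$ be the monic multiple of

$$
{}_4F_3\big(-n,\,n+s(a)-1,\,d+x,\,d-x;\ d+a,\,d+b,\,d+b;\ 1\big).
$$

These polynomials are orthogonal on $x=d,d+1,\dots,M/2$ for the weight [18]

$$
x\,w_M(2x)^2\,\frac{\Gamma(x+a)\Gamma(x+d)}{\Gamma(x+1-a)\Gamma(x+1-d)} .
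$$

For $a_0=1-d$ this is $x\,w_M^2$, and for $a_1=3/2-d$ it is $x^2w_M^2$. Thus $P_n^{a_0}$ and $P_n^{a_1}$ are positive multiples of $\chi_n$ and $\pi_n^T$.

The norms satisfy [18]

$$
\frac{\|P_j^a\|^2}{\|P_{j-1}^a\|^2}=\frac{j(j+s-2)(j-1+a+d)(j-1+2b)(j-1+a+b)^2(j-1+d+b)^2}{(2j+s-3)(2j+s-2)^2(2j+s-1)},\tag{16}
$$

with $s=s(a)$. We also use the one-parameter connection formula of Askey and Wilson [19], in its ordinary hypergeometric limit. With $(\cdot)_n$ the rising factorial, it reads

$$
P_n^{a'}=\sum_{i=0}^n\binom ni\frac{(a'-a)_{n-i}\,(i+2b)_{n-i}\,(i+b+d)_{n-i}^2}{(n+i+s(a')-1)_{n-i}\,(2i+s(a))_{n-i}}\,P_i^a .\tag{17}
$$

For $1\le j<L$ put

$$
e_j=M+1-2j\ge2,\qquad\omega_j=\frac{j(M+1-j)}4,\qquad\epsilon_j=\frac1j+\frac1{e_j}.
$$

Let $\{a,a'\}=\{a_0,a_1\}$. All constants implied by $O(\cdot)$ below are absolute.

In (16), double the four factors that are close to $-e_j/2$. Then every factor has modulus at least $1/2$ and within $2$ of one of $j$, $M+1-j$, $e_j$. Therefore (16) equals $\omega_j^2e^{O(\epsilon_j)}$.

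In (17), the $2(n-i)$ factors of the denominator are negative. They can be matched two by two with $j=i+1,\dots,n$ so that each has modulus at least $1$ and within $2$ of $e_j$. The coefficient of $P_i^a$ is therefore

$$
\binom{a-a'}{n-i}\prod_{j=i+1}^n\omega_je^{O(\epsilon_j)} .
$$

Conjugate the two mutually inverse matrices in (17) by the diagonal matrix of the norms $\|P_n^{a_0}\|$. The factors $\omega_j$ cancel. We obtain $\phi_n^T=\zeta_n\sum_iU_{ni}\psi_i$, where $\zeta_n>0$, $\zeta_n/\zeta_{n-1}=e^{O(\epsilon_n)}$, and

$$
(U^{\pm1})_{ni}=\binom{\mp1/2}{n-i}\exp O\Big(\sum_{j=i+1}^n\epsilon_j\Big).\tag{18}
$$

By the Cauchy–Binet formula,

$$
v_\lambda=\prod_{i=1}^N\frac{\zeta_{\lambda_i+N-i}}{\zeta_{N-i}}\ \sum_{\eta\subset\lambda}U_{\lambda/\eta}B_\eta .\tag{19}
$$

### D. Infinite particle limit

Let $N,T\to\infty$ with $t/T\to\tau\in(0,1)$, and put $\gamma=\tau/(2-\tau)$. For a fixed content $p$,

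$$
\epsilon_{N+p}=\frac1{N+p}+\frac1{T-2p}\to0,\qquad\gamma_p\to\gamma .
$$

For fixed $\lambda$, the minor $U_{\lambda/\eta}$ reduces to a determinant of bounded order with indices $N+O(1)$. By (18) and (19), $v_\lambda\to\sum_\eta S^{-1/2}_{\lambda/\eta}$. This is the coefficient of $s_\lambda$ in

$$
\prod_i(1+z_i)^{-1/2}\sum_\eta s_\eta=\prod_i(1+z_i)^{1/2}\prod_{i\le j}\frac1{1-z_iz_j}.
$$

Together with (14), this gives (b) with $\delta=1/2$ and $\rho=1$.

The sum in (18) is at most $4\log(n-i+1)$, so $U$ satisfies (8) with an absolute $K$. By (10), the first product in (19) is bounded by a fixed power of $H(\lambda)$. Hence (9) gives $|v_\lambda|\le H(\lambda)^{K'}$ with an absolute constant $K'$.

Choose $\varepsilon>0$ such that eventually $T-t\ge\varepsilon T$, and put $T_0=(K'+2)/\varepsilon$. Once also $T\ge T_0$, (14) gives

$$
\gamma_p\le\frac{t-2p}{2T-t-2p}\le1-\frac{T-t}{T+|p|}\le\exp\left(-\frac{\varepsilon T_0}{T_0+|p|}\right).
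$$

The contents of a diagonal hook of length $h$ are $h$ consecutive integers including $0$. The product of the $\gamma_p$ along the hook is therefore at most $(1+h/T_0)^{-K'-2}$, which proves (c). No relation between $N$ and $T$ has been used. With (7) and monotonicity in $t$, we reach the following result.

> *Consider the vicious walk with a wall from the packed configuration, and let $N,T\to\infty$ in any manner. If $t/T\to\tau\in(0,1)$, the laws of the first $t$ steps under $P$ and $Q$ are mutually contiguous, and*
> $$Z_N\to(q;q)_\infty^{-1/4}(q^2;q^2)_\infty^{-1/2},\qquad q=\left(\frac{\tau}{2-\tau}\right)^2 .$$
> *Moreover $R_N\to R_\infty$ in law under $Q$ and $d_{\rm TV}(P,Q)\to D_\infty<1$, with $\delta=1/2$ and $\rho=1$. If $t/T\to1$, then $d_{\rm TV}(P,Q)\to1$.*

## V. CONCLUDING REMARKS

For the generalized meanders from the origin with fixed indices, and for the packed lattice walk with a wall, the two problems of Section I have the following answers.

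1. The observer can tell free ends from returning ends with vanishing error when $t/T\to1$, and cannot when $t/T\to\tau<1$. On the shorter intervals, every property that holds with probability tending to one for the determinantal system of bridges also holds for the Pfaffian system of meanders, and conversely.
2. For $t/T\to\tau\in(0,1)$ the information, measured by $\log Z_N$, converges to the logarithm of the eta product (1). By (5) it is carried asymptotically by the polynomial statistics $X_k$ at the last observed time. Spacings and other local details add nothing to it in the limit.

Several questions remain. We proved that $Z_N$ increases to its limit only on the lines $\kappa=\nu+1$ and $\kappa=2\nu\ge0$, and we have not treated other initial configurations.

The window $1-t/T=O(1/N)$, in which the symmetry class actually changes, also deserves study. For $\nu=\kappa=0$ and $q=e^{-s/N}$ with $s>0$, (13) gives

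$$
\frac1N\log Z_N\to-\int_0^1\log(1-e^{-sx})\,dx ,
$$

so the information becomes extensive there. The corresponding function for the transition from class $C$ to class $C$I is not determined here.
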